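# A sharp threshold for the number of corrupted records that a calibration test can tolerate

Claude

*Autonomous unpublished manuscript*

## Abstract

Grouping patients by predicted risk protects a calibration test against a few records with wrong covariates. We find how many such records the best possible test can tolerate. Frozen predictions for $n$ patients are cut into $G$ equal-frequency groups of size $m=n/G$. Up to $k$ records, selected without sight of the outcomes, have arbitrary true risks. The test must accept a correct model and reject every misfit that the partition resolves and whose grouped calibration error is at least $\rho$.

Suppose that $m\to\infty$, that the predictions do not all collect at zero and one, and that $G^{1/4}n^{-1/2}\ll\rho\ll\{m\log\min(G,m)\}^{-1/2}$. Then there is a sharp threshold
$$k^*=\rho^2n\sqrt m\;\Omega/A .$$
Below it both error rates can be made to vanish, and above it no test is asymptotically better than guessing. The constant $A$ is an average over the predictions and comes from an extremal problem for entire functions. The factor $\Omega$ is a boundary slope in a planar obstacle problem. It equals $\sqrt{\log m}$ when $\rho\ge n^{-1/4}$, and it is asymptotic to $\{(8/\pi)\log(n\rho^2/\sqrt G)\}^{1/2}$ close to the clean-data detection limit. The same argument gives the sharp constant for tolerant $\ell_1$ testing of a Gaussian mean between the testing and the estimation rates, where published bounds agree up to logarithmic factors.

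## 1 Introduction

When observed and expected events disagree in a validation study, the fault may lie with the model or with the data. A patient whose covariate was mistyped receives the prediction of a different patient, while the outcome still follows the true risk. Enough such records make a correct model look miscalibrated. An analyst who expects some errors therefore needs to know how many can be present before the two explanations become impossible to separate.

Ebrahim, Hussein and El-Kotory (2026) raised this question for logistic regression. They showed that the risk groups of Hosmer and Lemeshow (1980) bound the influence of one wrong covariate at fixed coefficients, and they built a directed test, EDGE, on those groups. In their simulations coarse partitions gave more protection and fine ones more power. The number of records tolerated was measured, for particular tests and particular errors. That leaves open whether the trade-off belongs to those tests or to the problem, and how far another test could go.

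On clean data the theory is precise. Lee et al. (2023) give minimax rates for calibration testing. Gupta and Price (2022) and Kipnis (2026a) give sharp constants for tests with many cells, and Kipnis (2026b) uses such constants to choose the number of bins.

With a perturbed null hypothesis less is known. The closest work is on tolerant testing, in which the null is an $\ell_1$ ball. Ingster (2001) found how large the ball can be at no cost in rate. Beyond that size, Canonne et al. (2022) determined the rate for multinomial data, and Kania et al. (2025) for Gaussian and smooth models. Both results hold up to logarithmic factors, and Canonne et al. ask whether a statistic that uses higher moments would close their gap.

We determine both the logarithm and the constant, for binary records and for the Gaussian model. The contributions are:

1. **A sharp threshold over all tests.** For frozen predictions, growing groups and errors that do not depend on the outcomes, Theorem 1 gives the tolerated number of records up to a factor $1+o(1)$. It covers misfit that the partition resolves, from the clean-data detection limit to a logarithmic factor below the noise of one group. Individual predictions may be arbitrarily extreme.
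2. **The exact effect of the partition.** Within that range, when $\rho\ge n^{-1/4}$, the tolerated fraction of records is $\rho^2\sqrt{m\log m}/A$ (Corollary 1). Resolving finer detail costs protection for every test.
3. **A sharp constant for tolerant testing.** Theorem 2 locates the boundary of the Gaussian $\ell_1$ problem throughout the range strictly between the testing and the estimation rates.

Several of the tools are borrowed. Estimating an approximant of a non-smooth functional without bias, and bounding the risk from below by a dual pair of priors, is the method of Lepski, Nemirovski and Spokoiny (1999); Cai and Low (2011) used it to obtain a sharp constant in estimation. Approximation inside a wedge appears in Canonne et al. (2022). Our use of convex separation follows Donoho and Liu (1991) and Polyanskiy and Wu (2019), and the latter also evaluate such problems by complex analysis. Combining a subharmonic envelope with Hörmander's estimate is standard in the study of weighted polynomials (Berman, 2009). The new step is to identify the obstacle problem at which the upper and lower bounds meet.

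Section 2 defines the problem and states the threshold. Section 3 explains where it comes from and gives the test, and Section 4 discusses its scope. All proofs are in Appendix A.

## 2 The tolerance of a calibration test

### 2.1 Groups, corrupted records and misfit

Let $p_1\le\dots\le p_n$ in $(0,1)$ be the predictions of a frozen model at the recorded covariates. Cut them into $G$ consecutive groups whose sizes differ by at most one, and write $m=n/G$. Put
$$O_g=\sum_{i\in g}y_i,\qquad E_g=\sum_{i\in g}p_i,\qquad V_g=\sum_{i\in g}p_i(1-p_i).$$
We condition on the true and the recorded covariates. The outcomes $y_i$ are then independent, with true risks $\mu_i\in[0,1]$.

A *misfit* is a vector $\delta$ with $p_i+\delta_i\in[0,1]$. The data have misfit $\delta$ and at most $k$ *corrupted records* if
$$\mu_i=p_i+\delta_i\quad\text{for all but at most $k$ indices } i .$$
Nothing is assumed about which records these are or about their true risks. The exaggerated and reversed covariates of Ebrahim et al. are special cases.

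The null hypothesis is $\delta=0$. With $\bar\delta_g$ the mean of $\delta$ in group $g$, the alternative is
$$\mathrm{CE}(\delta)=\frac1n\sum_g\Bigl|\sum_{i\in g}\delta_i\Bigr|\ge\rho,\qquad
\frac1n\sum_g\sum_{i\in g}(\delta_i-\bar\delta_g)^2\le\mathrm{CE}(\delta)^2 .\tag{1}$$
The first quantity is the grouped calibration error. The second condition says that the partition resolves the misfit. Some condition of this kind is necessary, because true risks of zero and one, drawn with probabilities $1-p_i$ and $p_i$, reproduce the null distribution exactly.

Both hypotheses allow $k$ corrupted records. Let $\mathcal R_n(k)$ be the infimum, over all tests, grouped or not, of the largest false-alarm probability plus the largest probability of a miss. Guessing gives the value one.

Define
$$d=\frac{n\rho^2}{\sqrt G},\qquad L=\log d,\qquad M=\tfrac12\log\min(m,\,n\rho^2),\qquad \Lambda=\min(L,M).\tag{2}$$
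Up to a constant, $d$ is the signal-to-noise ratio of the Hosmer–Lemeshow statistic on clean data. All quantities may depend on $n$, subject to three conditions.

- **(A1)** $m\to\infty$ and $d\to\infty$.
- **(A2)** $\rho^2m\Lambda\to0$. This holds if $\rho^2m\log\min(G,m)\to0$ and $G\to\infty$.
- **(A3)** $\liminf n^{-1}\sum_ip_i(1-p_i)>0$.

### 2.2 Two constants

A corrupted record with prediction $p$ can raise the expectation of $O_g-E_g$ by $1-p$ or lower it by $p$. For a pair $\alpha=(\alpha_+,\alpha_-)$ of positive numbers, define the cost of a shift $x$ as
$$c_\alpha(x)=\max(x/\alpha_+,\,-x/\alpha_-),$$
and let
$$\beta(\alpha)=\sup\bigl\{h(0):\ h\text{ entire of exponential type at most }1,\ \ 0\le x^2h(x)\le c_\alpha(x)\text{ on }\mathbb R\bigr\}.\tag{3}$$
Write $\beta(p)$ and $c_p$ for the case $\alpha=(1-p,p)$, and $\beta_0$ for the value at $\alpha=(1,1)$. The first constant is
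$$A=\frac1n\sum_{i=1}^n\frac{\sqrt{p_i(1-p_i)}}{\beta(p_i)} .$$

For the second, let $U$ be the largest subharmonic function of $z=x+\mathrm iy$ on the plane that satisfies
$$U\le0\ \text{ on }\mathbb R,\qquad U(z)\le q(z):=\min\bigl(L+\tfrac12x^2,\ M\bigr)+\tfrac12y^2 .\tag{4}$$
The *bandwidth* is its slope at the origin,
$$\Omega=\Omega(L,M)=\lim_{y\downarrow0}U(\mathrm iy)/y .$$

**Proposition 1 (The constants).**

(a) *The function $\beta$ is continuous, $\pi/4\le\beta_0<0.872$, and*
$$\beta_0/\max(\alpha_+,\alpha_-)\le\beta(\alpha)\le\beta_0/\min(\alpha_+,\alpha_-).$$

(b) *For $L,M>0$ the bandwidth exists and equals $\gamma(M/\Lambda)\sqrt\Lambda$. The function $\gamma$ is continuous and non-decreasing on $[1,\infty)$, with $\gamma(1)=\sqrt2$ and $\gamma(a)\to\sqrt{8/\pi}$ as $a\to\infty$.*

### 2.3 The threshold

**Theorem 1 (Sharp tolerance).** *Assume (A1)–(A3), fix $\eta\in(0,1)$ and put*
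$$k^*=\frac{\rho^2\,n\sqrt m\;\Omega}{A}.$$

(a) *If $k\le(1-\eta)k^*$, then $\mathcal R_n(k)\to0$. This remains true if the null hypothesis is enlarged to all $\delta$ with $n^{-1}\sum_i\delta_i^2\le\rho_0^2$, for any sequence $\rho_0=o(\rho)$.*

(b) *If $k\ge(1+\eta)k^*$, then $\mathcal R_n(k)\to1$.*

The enlarged null allows for estimated coefficients. Both $k^*/n$ and $n^{-1/2}$ are $o(\rho)$. A correct model fitted on other records is therefore accepted whenever the root mean squared error of its risks is $O(k/n+n^{-1/2})$.

**Corollary 1 (Closed forms).** *Assume (A1)–(A3).*

(a) *If $\rho\ge n^{-1/4}$, then for large $n$*
$$\frac{k^*}{n}=\frac{\rho^2\sqrt{m\log m}}{A}.$$

(b) *If $\log d=o\{\log\min(G,m)\}$, then*
$$k^*\sim\frac{d}{A}\sqrt{\frac{8n\log d}{\pi}} .$$

In every case $\Omega$ lies between $\sqrt{2\Lambda}$ and $1.13\sqrt{2\Lambda}$.

### 2.4 The Gaussian sequence model

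**Theorem 2 (Tolerant testing).** *Let $Y\sim N(v,I_G)$, and consider testing $\|v\|_1\le B_0$ against $\|v\|_1\ge B_1$. Suppose that $G\to\infty$, $B_1/G^{3/4}\to\infty$ and $B_1\sqrt{\log G}/G\to0$. Put*
$$B_0^*=\beta_0\,\frac{B_1^2}{G}\;\Omega\Bigl(\log\frac{B_1^2}{G^{3/2}},\ \log\frac{B_1}{\sqrt G}\Bigr).$$
*For fixed $\eta\in(0,1)$, the minimax sum of the two error probabilities tends to zero if $B_0\le(1-\eta)B_0^*$ and to one if $B_0\ge(1+\eta)B_0^*$.*

Theorem 3.1 of Kania et al. (2025) places this boundary at $B_1^2/G$ up to logarithmic factors.

## 3 Why the threshold has this form

### 3.1 What one group can reveal

This subsection is heuristic, and the proofs do not rely on it. A standardised group residual $r$ is nearly normal, with unit variance and some mean $x$. The hardest misfit moves every group by a small amount $\pm\theta$, with $\theta$ of order $\rho\sqrt m$. Corrupted records are too few to do that, but they can move a few groups a long way.

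Score each group by a function $f(r)$ with expectation $F(x)$, where $F(0)=0$. If $F\le c_p$, corrupted records add no more than their number to the suitably weighted total. If $F\ge0$, misfit in one group cannot hide misfit in another. Subject to these two constraints the test wants the largest curvature of $F$ at zero. When $F$ may oscillate at frequency $\Omega$, definition (3) says that the best it can do is $F(x)\approx\beta\,\Omega x^2$.

High frequencies are damped by the noise, so they require a large $f$. Three things limit its size.

- The variance from the clean groups must stay below the squared signal. This requires $\mathbb Ef^2\lesssim d^2$, and so $\log|F(z)|\le L+|z|^2/2$ in the complex plane.
- About $n\rho^2$ groups can be displaced. Their variance requires $|f|\lesssim(n\rho^2)^{1/2}$.
- A group made entirely of corrupted records can show any residual, at a cost of $m$ records. This requires $|f|\lesssim\sqrt m$.

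The last two give $\log|F(z)|\le M+y^2/2$. On the real axis $\log|F|$ is negligible, and it is subharmonic everywhere. These are the constraints (4).

A wave of constant frequency meets them only up to frequency $\sqrt{2\Lambda}$. A wave whose frequency rises with $|x|$ can use the room left by the term $x^2/2$, and it gains a factor of up to $2/\sqrt\pi$ at the origin.

### 3.2 The test statistic

For an integrable function $\psi$ with $\psi(-\xi)=\overline{\psi(\xi)}$ and compact support, put
$$F(x)=\int\frac{1+\mathrm i\xi x-e^{\mathrm i\xi x}}{\xi^2}\,\psi(\xi)\,d\xi,\qquad
f(r)=\int\frac{1+\mathrm i\xi r-e^{\mathrm i\xi r+\xi^2/2}}{\xi^2}\,\psi(\xi)\,d\xi .\tag{5}$$
Both are real, and $\mathbb Ef(x+Z)=F(x)$ for standard normal $Z$.

**Proposition 2 (A score with the largest curvature).** *Fix $\alpha$, $a\in[1,\infty)$ and $\varepsilon\in(0,1)$, and write $\Omega_a=\gamma(a)\sqrt\Lambda$. There are $\kappa\in(0,1)$ and $C$ such that, for all large $\Lambda$, some $\psi$ supported in $[-\Lambda,\Lambda]$ satisfies*
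$$\kappa\min(\Omega_ax^2,|x|)\le F(x)\le\min\{(1+\varepsilon)c_\alpha(x),\ C\Omega_ax^2\}\quad(x\in\mathbb R),\tag{6}$$
$$F(x)\ge(1-\varepsilon)\beta(\alpha)\,\Omega_ax^2\quad(|x|\le\kappa/\Omega_a),\tag{7}$$
$$\int e^{\xi^2/2}|\psi|\,d\xi+\|f'\|_\infty\le e^{(1-\kappa)a\Lambda},\qquad |f(r)|\le e^{(1-\kappa)(\Lambda+r^2/4)}\quad(r\in\mathbb R).\tag{8}$$

When groups are small, a normal approximation is too crude, so the statistic uses the Bernoulli distribution itself. Let $\alpha_g$ be the pair $(1-\min_{i\in g}p_i,\ \max_{i\in g}p_i)$, rounded up to multiples of $\varepsilon$, and let $\psi_g$ be the corresponding function of Proposition 2. Put
$$s_g^2=V_g+\varepsilon m,\qquad \omega=\xi/s_g,\qquad b_i=\frac{e^{\mathrm i\omega}-1}{1-p_i+p_ie^{\mathrm i\omega}} .$$
The statistic is $S=\sum_gS_g$, where
$$S_g=s_g\int\Bigl[1+\sum_{i\in g}b_i(y_i-p_i)-\prod_{i\in g}\{1+b_i(y_i-p_i)\}\Bigr]\frac{\psi_g(\xi)}{\xi^2}\,d\xi .\tag{9}$$
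The term $\varepsilon m$ keeps the divisor large even when extreme predictions fill a group. The statistic is measured in records: a clean, calibrated group has mean exactly zero, and each corrupted record adds at most about one. The test rejects when $S>(1-\eta/2)k^*$. The choice of $a$ and $\varepsilon$ is given in Section A.4.

### 3.3 Errors that imitate a misfit

The converse rests on the fact that rare large shifts can copy a small shift in every group almost perfectly. Let $\phi$ be the standard normal density, $\mathbf 1_x$ the unit mass at $x$, and $|\nu|$ the total mass of a measure $\nu$.

**Proposition 3 (Imitation).** *Fix $\alpha$ and $\varepsilon>0$. Let $L,M\to\infty$ and $\bar\theta\,\Omega\to0$, and put $R=M^2$. There are $\kappa\in(0,1)$ and $C$ for which the following eventually holds. For every $\theta\in(0,\bar\theta]$ there are non-negative measures $\nu_0,\nu_1$ on $[-R,R]$ with*
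$$\int c_\alpha\,d\nu_0\le(1+\varepsilon)\beta(\alpha)\,\Omega,\qquad|\nu_0|+|\nu_1|\le C\Omega^2,$$
*such that the signed measure*
$$\sigma=\frac{\mathbf 1_\theta+\mathbf 1_{-\theta}-2\cdot\mathbf 1_0}{2\theta^2}+(\nu_1-|\nu_1|\mathbf 1_0)-(\nu_0-|\nu_0|\mathbf 1_0)$$
*satisfies, for all real $r$,*
$$|(\phi*\sigma)(r)|\le\tau(r):=\exp\{-(1+\kappa)\min(L+r^2/4,\ M)\}.\tag{10}$$

The measure $\nu_0$ says where the corrupted records go. Its cost matches the curvature in (7).

## 4 Discussion

### 4.1 What the partition buys

The trade-off that Ebrahim et al. observed for their test has a counterpart that binds all tests. In the range of Corollary 1(a), a test that must detect misfit at the resolution of groups of size $m$ tolerates a fraction of wrong records proportional to $\sqrt{m\log m}$. At a given group size, error $\rho$ and mix of risks, a larger sample does not raise that fraction. The fraction is also of smaller order than $\rho$. Corrupted records can thus imitate a misfit whose total size, $n\rho$, is far larger than anything they could produce directly.

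### 4.2 Limitations and further work

The results are asymptotic, and the factor $\Omega$ grows slowly. The statistic (9) is built to reach the threshold, it depends on the target $\rho$, and we have not studied it by simulation. Groups of fixed size, a fixed number of groups and bounded $d$ are not covered. The constants $\beta$ and $\gamma$ are defined by extremal problems, and we have closed forms only for the end values of $\gamma$.

The threshold is a worst case. The least favourable errors are placed with care and have true risks of zero or one, and the least favourable misfit changes sign at random between groups. More records may be tolerated under a specific error mechanism or against smooth misfit. Errors chosen after the outcomes are seen lie outside the model, and so do coefficients fitted on the records being tested.

## Appendix A Assumptions and proofs

**Assumptions.** Theorem 1 and Corollary 1 use (A1)–(A3). By Proposition 1, these imply that $A$ is bounded away from zero and infinity, that $G\to\infty$ and $\Lambda\to\infty$, and that
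$$k^*\asymp\sqrt n\,d\,\Omega=\sqrt m\;n\rho^2\,\Omega,\qquad k^*=o(n\rho),\qquad e^{2M}\le n\rho^2=o(G).\tag{11}$$

**Notation.** The letter $C$ denotes constants that may depend on the fixed parameters but not on $n$ or $\Lambda$. All $o(\cdot)$ terms are uniform over groups and over the hypotheses. We write $\operatorname{sinc}w=\sin w/w$, so that $|\operatorname{sinc}w|\le\min(1,1/|w|)\,e^{|\operatorname{Im}w|}$.

We use the standard facts on subharmonic functions in Ransford (1995, Chapters 2–4). We also use Theorem 4.4.2 of Hörmander (1990) in one variable: if $\varphi$ is subharmonic on $\mathbb C$ and $\int|w|^2e^{-\varphi}<\infty$, then $\bar\partial v=w$ has a solution with
$$\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|w|^2e^{-\varphi}.\tag{12}$$

### A.1 Proof of Proposition 1

**Step 1: the constant $\beta$.** The function $\beta$ is non-increasing in each coordinate and homogeneous of degree $-1$. Once $\beta_0$ is known to be finite and positive, this gives continuity and the two-sided bound.

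The Bessel function satisfies $J_0(t)^2\le2/(\pi|t|)$ (Szegő, 1975, Theorem 7.31.2). Hence $h(x)=(\pi/4)J_0(x/2)^2$ is admissible, and $\beta_0\ge\pi/4$.

For a function $g$ of type at most one that is bounded on $\mathbb R$, the interpolation formula behind Bernstein's inequality (Boas, 1954, Chapter 11) is
$$g'(0)=\frac4{\pi^2}\sum_{j\in\mathbb Z}\frac{(-1)^j}{(2j+1)^2}\,g\{(j+\tfrac12)\pi\}.$$
Apply it to $g(x)=xh(x)$, which has the sign of $x$ and modulus at most one. Dropping the non-positive terms gives $\beta_0\le8\pi^{-2}\sum_{j\ge0}(4j+1)^{-2}<0.872$.

**Step 2: the envelope.** Let $a=M/\Lambda$ and $q_a(z)=\min(1+x^2/2,a)+y^2/2$. Then $q(z)=\Lambda q_a(z/\sqrt\Lambda)$. It is therefore enough to study the supremum $U_a$ of the subharmonic functions $u\le q_a$ with $u\le0$ on $\mathbb R$.

The function $\sqrt2|y|$ is admissible. Every admissible $u$ is at most $2a$ on the strip $|y|\le\sqrt{2a}$, so the three-lines theorem gives
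$$\sqrt2\,|y|\le U_a(z)\le\sqrt{2a}\,|y|\qquad(|y|\le\sqrt{2a}).\tag{13}$$
The upper semicontinuous regularisation of $U_a$ is thus admissible, and so equals $U_a$. The function $U_a$ is even in $y$. It is harmonic near each non-real point at which $U_a<1$, because its Poisson modification on a small disc there is still admissible.

On the upper half of the disc $|z|\le2$ we have $U_a\le3$, with $U_a=0$ on the diameter. Comparison with harmonic measure gives $U_a\le C|y|$ for $|z|\le1$, uniformly in $a$. By reflection, $\operatorname{sign}(y)U_a$ is harmonic and bounded by one on a disc about zero whose radius does not depend on $a$. Calling its slope $\gamma(a)$ and rescaling, we obtain
$$U(z)=\Omega|y|+O(|z|^2)\qquad(|z|\le\sqrt\Lambda/C),\tag{14}$$
with $\Omega=\gamma(a)\sqrt\Lambda$ and absolute constants.

For $a\le a'$ we have $q_a\le q_{a'}\le(a'/a)q_a$. The same inequalities then hold for the envelopes and for $\gamma$, so $\gamma$ is continuous and non-decreasing. By (13), $\gamma(1)=\sqrt2$.

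**Step 3: an explicit solution.** On $\mathcal D=\{y\ge0,\ y^2-x^2\le4/\pi\}$ define the harmonic function
$$v(z)=\operatorname{Im}\int_0^z\sqrt{w^2+8/\pi}\;dw,$$
with the principal root. It vanishes on $\mathbb R$ and has slope $\sqrt{8/\pi}$ at zero.

On the bounding hyperbola the root equals $y+\mathrm ix$, so $v$ has the same gradient there as $|z|^2/2$. At the vertex, $v-|z|^2/2=1$ by direct integration. Hence $v=1+|z|^2/2$ on the whole hyperbola.

Inside $\mathcal D$, the number $z^2+8/\pi$ has the same imaginary part as $(y+\mathrm ix)^2$ and a larger real part. Therefore $\partial_yv=\operatorname{Re}\sqrt{z^2+8/\pi}\ge y$, and $0\le v\le1+|z|^2/2$ on $\mathcal D$.

Extend $v$ by $1+|z|^2/2$ above the hyperbola, and evenly in $y$. The extension is subharmonic and has $|\nabla v|\le C(1+|z|)$.

**Step 4: the limit of $\gamma$.** On $\mathcal D$ we have $\operatorname{Im}(z^3+8z/\pi)\ge y(2x^2+4/\pi)$, while (13) and $U_a\le q_a$ give $U_a\le y(\sqrt{2a}+y/2)$. For every $\varepsilon>0$, the subharmonic function
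$$U_a-v-\varepsilon\operatorname{Im}(z^3+8z/\pi)$$
is thus non-positive on the boundary of $\mathcal D$ and far out in $\mathcal D$. The maximum principle gives $U_a\le v$, so $\gamma(a)\le\sqrt{8/\pi}$.

Conversely, let $\chi=\chi_0\{N^{-1}\log(2+|z|^2)\}$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals one on $[0,1]$ and vanishes beyond $2$. Put
$$u=y^2/2+(1-\varepsilon)\chi\cdot(v-y^2/2).$$
As a distribution, its Laplacian is at least $\varepsilon-C/N$, which is positive for large $N$. Also $u=0$ on $\mathbb R$, $u\le1+|z|^2/2$, and $u-y^2/2$ is bounded. So $u$ is admissible for all large $a$, and its slope at zero is $(1-\varepsilon)\sqrt{8/\pi}$. ∎

### A.2 Proof of Proposition 2

Write $c=c_\alpha$ and $\beta=\beta(\alpha)$. We work with a small $\kappa_0>0$ and choose $\kappa$ at the end.

**Step 1: a local model.** Take $h$ nearly extremal in (3). It is bounded on $\mathbb R$, so $|h(w)|\le Ce^{|\operatorname{Im}w|}$. With $\lambda=1-3\kappa_0$, put
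$$h_0(w)=\lambda h(\lambda w)\operatorname{sinc}^2(\kappa_0w/2).$$
This function is admissible in (3). We can arrange that $h_0(0)\ge(1-\varepsilon/2)\beta$, and
$$|h_0(w)|\le C(1+|w|)^{-2}e^{(1-2\kappa_0)|\operatorname{Im}w|}.$$

By (13) and reflection, $\operatorname{sign}(y)U_a$ is bounded and harmonic on a strip $|y|<3y_0$, where $y_0>0$ depends only on $a$. It equals $\operatorname{Im}\Phi$ for a holomorphic $\Phi$ with $\Phi(0)=0$. This $\Phi$ is real on $\mathbb R$, with $\Phi'\ge\sqrt2$ there and $\Phi'(0)=\gamma(a)$. On $|y|\le2y_0$ its derivative is bounded, so $|\Phi(\zeta)|\ge\sqrt2|\operatorname{Re}\zeta|-C$ on that strip. Put $g=h_0(\Lambda\Phi)$.

**Step 2: an entire function.** Let $\chi(y)$ be smooth, equal to one for $|y|\le y_0$ and to zero for $|y|\ge2y_0$. Take $\varphi=2(1-\kappa_0)\Lambda U_a$. On the support of $\bar\partial(\chi g)$ we have $U_a\ge y_0$, so
$$\int|\bar\partial(\chi g)|^2e^{-\varphi}\le Ce^{-2\kappa_0y_0\Lambda}.$$
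Let $v$ solve $\bar\partial v=\bar\partial(\chi g)$ as in (12). Then $h_1=\chi g-v$ is entire and $\int|h_1|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le C$.

Apply the mean-value inequality to $h_1$ on discs of radius $\{\Lambda(1+|\zeta|)\}^{-1}$, on which $\Lambda q_a$ varies by $O(1)$. Apply it also to $v$, which is holomorphic for $|y|<y_0$, on discs of radius $1/\Lambda$ centred on $\mathbb R$; there $\varphi\le C$ by (13). The results are
$$|h_1(\zeta)|\le C\Lambda(1+|\zeta|)^3e^{(1-\kappa_0)\Lambda q_a(\zeta)}\quad(\zeta\in\mathbb C),$$
$$|h_1(\zeta)-g(\zeta)|\le C\Lambda(1+|\zeta|)^2e^{-\kappa_0y_0\Lambda}\quad(\zeta\in\mathbb R).$$
Averaging $h_1(\zeta)$ with $\overline{h_1(\bar\zeta)}$ preserves both bounds and makes $h_1$ real on $\mathbb R$. Define
$$F_1(z)=\Omega_az^2\,h_1(z/\sqrt\Lambda)\operatorname{sinc}^8(z/\sqrt\Lambda).$$
Since $q_a\ge1$, powers of $\Lambda$ can be absorbed in the exponent. For large $\Lambda$,
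$$|F_1(z)|\le(1+|z|)^{-3}\exp\bigl[(1-\kappa_0/2)\{\min(\Lambda+x^2/2,\ a\Lambda)+y^2/2\}\bigr].\tag{15}$$

**Step 3: the real axis.** For real $x$ put $w=\Lambda\Phi(x/\sqrt\Lambda)$. Then
$$F_1(x)=\Omega_ax^2h_0(w)\operatorname{sinc}^8(x/\sqrt\Lambda)+o(1)\min(x^2,1).$$
The main term lies between $0$ and $C\Omega_ax^2$.

For $|x|\le1$ we have $w=\{1+o(1)\}\Omega_ax$ uniformly, so the main term is at most $\{1+o(1)\}c(x)$. It is at least $(1-2\varepsilon/3)\beta\Omega_ax^2$ when $\Omega_a|x|$ is below a small constant. For $|x|>1$ we have $w^2\ge2\Lambda x^2$, so the main term is at most $C\Omega_a/\Lambda=o(1)$.

**Step 4: deconvolution.** Write $F_1(x)=\int e^{\mathrm i\xi x}\hat F_1(\xi)\,d\xi$. Moving the contour in the formula for $\hat F_1$ to $y=-\xi/(1-\kappa_0/2)$ and using (15) gives
$$|\hat F_1(\xi)|\le C\exp\{(1-\kappa_0/2)a\Lambda-\xi^2/(2-\kappa_0)\}.\tag{16}$$
Since $F_1(0)=F_1'(0)=0$, the choice $\psi_1=-\xi^2\hat F_1$ in (5) returns $F_1$, together with
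$$f_1(r)=\int e^{\mathrm i\xi r+\xi^2/2}\hat F_1(\xi)\,d\xi=\frac1{\mathrm i\sqrt{2\pi}}\int_{\operatorname{Re}z=r}F_1(z)\,e^{(z-r)^2/2}\,dz .$$
All these integrals converge absolutely by (15) and (16). Moving the last contour to $\operatorname{Re}z=r/2$ gives
$$|f_1(r)|\le C\exp\{(1-\kappa_0/2)\Lambda+(1-\kappa_0/4)r^2/4\}.$$

Now restrict $\psi_1$ to $[-\Lambda,\Lambda]$. By (16) this changes $F_1$ by $o(1)\min(x^2,|x|)$ and $f_1$ by $o(1)(1+|r|)$. Again by (16), the restricted $\psi_1$ contributes at most $Ce^{(1-\kappa_0/2)a\Lambda}$ to the first expression in (8).

**Step 5: a convex term.** Add $\psi_2(\xi)=\varepsilon'\pi^{-1}(1-|\xi|/\sqrt\Lambda)_+$, where $\varepsilon'>0$ satisfies $\varepsilon'|x|\le\varepsilon c(x)/2$. The corresponding $F_2''$ is a Fejér kernel of mass $2\varepsilon'$. Thus $F_2$ is even and convex, $|F_2'|\le\varepsilon'$, and
$$F_2(x)\asymp\min(\sqrt\Lambda\,x^2,|x|).$$
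This term dominates the $o(1)$ errors of Steps 3 and 4.

Directly from (5), $|f_2-F_2|$ and $|f_2'-F_2'|$ are at most $\int e^{\xi^2/2}\psi_2\le C\sqrt\Lambda\,e^{\Lambda/2}$. So (6)–(8) hold for the sum when $\kappa$ is small enough. ∎

### A.3 Proof of Proposition 3

Write $c=c_\alpha$ and $\beta'=(1+\varepsilon)\beta(\alpha)$. For $\kappa\le1/3$, consider the measures on $[-R,R]$ that satisfy
$$\int(c+\kappa/\Omega)\,d\nu_0\le\beta'\Omega,\qquad\int(|x|+1/\Omega)\,d\nu_1\le\Omega/\kappa .$$
They have the cost and mass required. Suppose that for every such $\kappa$ there is a subsequence, with values $\theta\le\bar\theta$, along which none of them satisfies (10). We derive a contradiction.

**Step 1: separation.** Fix $\kappa$. The functions $\phi*\sigma$ form a convex subset of $C_0(\mathbb R)$ that misses the open convex set $\{g:\sup|g|/\tau<1\}$. The Hahn–Banach theorem gives a non-zero finite signed measure $\mathsf f$ such that $\int\phi*\sigma\,d\mathsf f\ge\int\tau\,d|\mathsf f|$ for all these $\sigma$. Here $|\mathsf f|$ is the variation measure.

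Put $F(z)=\int\{\phi(r-z)-\phi(r)\}\,d\mathsf f(r)$, an entire function. Optimising over $\nu_0$ and $\nu_1$ gives
$$\frac{F(\theta)+F(-\theta)}{2\theta^2}\ge\int\tau\,d|\mathsf f|+\beta'\Omega\sup_{|x|\le R}\frac{F(x)_+}{c(x)+\kappa/\Omega}+\frac\Omega\kappa\sup_{|x|\le R}\frac{F(x)_-}{|x|+1/\Omega}.$$
Scale $\mathsf f$ so that the left side equals $\Omega$. Then $\int\tau\,d|\mathsf f|\le\Omega$, and $\tilde F(\zeta)=\Omega F(\zeta/\Omega)$ satisfies
$$-\kappa(|\zeta|+1)\le\tilde F(\zeta)\le\frac{c(\zeta)+\kappa}{\beta'}\quad(-R\Omega\le\zeta\le R\Omega),\qquad
\frac{\tilde F(\theta\Omega)+\tilde F(-\theta\Omega)}{2(\theta\Omega)^2}=1 .\tag{17}$$

**Step 2: growth.** We have $|\phi(r-z)|=\phi(r-x)e^{y^2/2}$ and
$$\sup_r\Bigl\{\frac{(1+\kappa)r^2}4-\frac{(r-x)^2}2\Bigr\}=\frac{1+\kappa}{1-\kappa}\,\frac{x^2}2 .$$
Hence $|F(z)|\le\Omega e^{(1+3\kappa)q(z)}$. By (17), $|\Omega F(x)|\le C_0|\Omega x+\mathrm i|$ on $[-R,R]$, with $C_0\ge1$ independent of $\kappa$. On the closed upper half-plane define
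$$E(z)=\frac{\Omega F(z)}{C_0(\Omega z+\mathrm i)}\,\operatorname{sinc}^{\lceil3M\rceil}(3z/R).$$
Eventually $|E|\le1$ on all of $\mathbb R$, because for $|x|>R$ it is at most $\Omega^2e^{2M}3^{-3M}$. Also $\log|E|\le(1+5\kappa)q$, because $\log\Omega^2=o(\Lambda)$ and the last factor has type $O(1/M)$.

The function $(1+5\kappa)^{-1}\log^+|E|$, extended by zero to the lower half-plane, is therefore subharmonic and satisfies (4). It follows that $\log|E|\le(1+5\kappa)U$. By (14) and symmetry, uniformly on compact sets,
$$|\tilde F(\zeta)|\le\{C_0+o(1)\}(1+|\zeta|)\,e^{(1+5\kappa)|\operatorname{Im}\zeta|}.$$

**Step 3: two limits.** By Montel's theorem a subsequence of the $\tilde F$ converges to an entire function $F_\kappa$. It obeys the same growth bound, and it obeys the inequalities in (17) on all of $\mathbb R$. Also $F_\kappa(0)=0$, and $F_\kappa''(0)=2$ because $\theta\Omega\to0$.

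A second limit, along $\kappa\to0$, gives an entire $F_0$ of type at most one with $0\le F_0\le c/\beta'$ on $\mathbb R$ and $F_0''(0)=2$. It has a double zero at the origin. So $\beta'F_0(\zeta)/\zeta^2$ is admissible in (3) and takes the value $\beta'>\beta(\alpha)$ at zero, a contradiction. ∎

### A.4 Proof of Theorem 1(a)

It is enough to argue along subsequences on which $M/\Lambda$ converges in $[1,\infty]$. Fix a small $\varepsilon$. By Proposition 1 there is a fixed $a\ge1$ such that eventually $a\Lambda\le M$ and $\Omega_a\ge(1-\varepsilon)\Omega$. Only finitely many pairs $\alpha_g$ can occur, so one $\kappa$ serves all groups in Proposition 2. Write $F_g$, $f_g$, $c_g$ and $\beta_g$ for the objects attached to $\alpha_g$.

Let $H(x)=\min(x^2,|x|)$. It satisfies $H(x+x')\le4\{H(x)+H(x')\}$ and is within a factor of two of an even convex function. Put $\Delta_i=\mu_i-p_i$ and
$$\theta_g=\frac1{s_g}\sum_{i\in g}\Delta_i,\qquad t_g=\frac1{\sqrt m}\sum_{i\in g}|\Delta_i|,$$
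$$J=\sum_gs_gF_g(\theta_g),\qquad\mathcal E=\sum_i\Delta_i^2+\sqrt m\sum_gH(t_g).$$

On the support of $\psi_g$ we have $|\omega|\le C\Lambda/\sqrt m$, so $m|\omega|^3\to0$ and $b_i=\mathrm i\omega+O(\omega^2)$. The product in (9) equals
$$W=\prod_{i\in g}\frac{e^{\mathrm i\omega y_i}}{1-p_i+p_ie^{\mathrm i\omega}}=e^{\mathrm i\omega(O_g-E_g)+\omega^2V_g/2}\,\{1+O(|\xi|^3/\sqrt m)\}.\tag{18}$$
In particular $|W|\le2e^{\xi^2/2}$. Since $e^{a\Lambda}\le\sqrt m$, (8) gives
$$\frac{\Lambda}{\sqrt m}\int e^{\xi^2/2}|\psi_g|\,d\xi\to0 .\tag{19}$$

**Step 1: the mean.** By independence, $\mathbb ES_g$ is (9) with $\Delta_i$ in place of $y_i-p_i$. We compare its bracket with $1+\mathrm i\xi\theta_g-e^{\mathrm i\xi\theta_g}$. Put $w=\sum_{i\in g}b_i\Delta_i$ and $t=\omega^2\sum_{i\in g}|\Delta_i|$, so that $w=\mathrm i\xi\theta_g+O(t)$.

Suppose $t\le1$. Then the product is $e^w+O(\omega^2\sum_{i\in g}\Delta_i^2)$. On the segment from $\mathrm i\xi\theta_g$ to $w$, the derivative of $z\mapsto1+z-e^z$ is $O\{\min(1,\Lambda t_g)\}$.

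Suppose $t>1$. Then $t_g>1$ for large $n$, and the product, being $\mathbb EW$, has modulus at most $2e^{\xi^2/2}$. The two brackets then differ by at most $Cte^{\xi^2/2}$.

In both cases the difference is at most
$$C\xi^2e^{\xi^2/2}\Bigl\{\frac1m\sum_{i\in g}\Delta_i^2+\frac{\Lambda H(t_g)}{\sqrt m}\Bigr\}.$$
Integrating, summing over $g$ and using (19), we obtain
$$\mathbb ES=J+o(\mathcal E).\tag{20}$$

**Step 2: the variance.** Let $r_g=(O_g-E_g+\sqrt{\varepsilon m}\,Z)/s_g$, with $Z$ an independent standard normal variable. In (9), replace $b_i$ by $\mathrm i\omega$ in the sum, and replace $W$ by its leading term in (18). The result is $s_g\mathbb E\{f_g(r_g)\mid y\}$.

The first replacement changes the bracket by a variable with standard deviation $O(\xi^2/\sqrt m)$. The second changes it by $O(|\xi|^3e^{\xi^2/2}/\sqrt m)$. By (19),
$$\operatorname{sd}(S_g)\le s_g\{\operatorname{sd}f_g(r_g)+o(1)\}.$$

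For every group, the Lipschitz bound in (8) gives $\operatorname{Var}f_g(r_g)\le Ce^{2(1-\kappa)a\Lambda}=o(n\rho^2)$.

If $t_g\le1$, then $r_g$ has bounded mean and variance at most $1+o(1)$. Bernstein's inequality gives
$$\mathbb E\bigl[e^{(1-\kappa)r_g^2/2};\,|r_g|\le\Lambda\bigr]\le C,\qquad\Pr(|r_g|>\Lambda)\le e^{-\Lambda^2/3}.$$
Use the pointwise bound in (8) on the first event, and the Lipschitz bound with the Cauchy–Schwarz inequality on the second. This gives $\mathbb Ef_g(r_g)^2\le Ce^{2(1-\kappa)\Lambda}=o(d^2)$.

At most $\mathcal E/\sqrt m$ groups have $t_g>1$. By (11),
$$\operatorname{Var}S=o(nd^2)+o(\sqrt m\,n\rho^2\,\mathcal E)=o(k^{*2}+k^*\mathcal E).\tag{21}$$

**Step 3: the null hypothesis.** Let group $g$ hold $k_g$ corrupted records. Write $\theta_g=x_g+x_g'$, separating the corrupted from the clean records. Under the enlarged null,
$$s_gc_g(x_g)\le k_g,\qquad\sum_gx_g'^2\le Cn\rho_0^2 .$$
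If $c_g(x_g')\le\varepsilon c_g(x_g)$, then (6) gives $F_g(\theta_g)\le(1+\varepsilon)^2c_g(x_g)$. Otherwise $|\theta_g|\le C|x_g'|$, and (6) gives $F_g(\theta_g)\le C\Omega x_g'^2$. Hence $J\le(1+\varepsilon)^2k+o(k^*)$.

Also $\mathcal E\le C(k+\sqrt m\,n\rho_0^2)=O(k^*)$. For small $\varepsilon$, (20), (21) and Chebyshev's inequality show that $\Pr\{S>(1-\eta/2)k^*\}\to0$.

**Step 4: the signal under the alternative.** For $0\le\lambda\le\kappa^2$ and all real $x$,
$$F_g(x)\ge\lambda|x|-\frac{\lambda^2}{4(1-\varepsilon)\beta_g\Omega_a}.$$
This follows from (7) when $|x|\le\kappa/\Omega_a$, and from (6) otherwise.

Put $A'=(G\sqrt m)^{-1}\sum_gs_g/\beta_g$. The ranges of the predictions within the groups sum to at most one. The function $1/\beta$ is continuous and bounded, and $s_g/\sqrt m$ is small for predictions near zero or one. Therefore $\limsup_n|A'-A|$ tends to zero with $\varepsilon$.

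By (1) and (11), $\sum_gs_g|\theta_g|\ge n\,\mathrm{CE}(\delta)-k\ge\{1-o(1)\}n\rho$. Take $\lambda=2(1-\varepsilon)\Omega_a\rho\sqrt m/A'$, which tends to zero by (A2). For small $\varepsilon$ and large $n$,
$$J\ge\{1-\varepsilon-o(1)\}\,\frac{\rho^2n\sqrt m\,\Omega_a}{A'}\ge(1-\eta/4)k^* .$$

**Step 5: the errors under the alternative.** Put $w_g^2=\sum_{i\in g}(\delta_i-\bar\delta_g)^2$. Then
$$t_g\le C(|\theta_g|+w_g+k_g/\sqrt m),\qquad\sum_{i\in g}\Delta_i^2\le C(\theta_g^2+w_g^2+k_g).$$
Both $|\theta_g|$ and $w_g$ are $O(\sqrt m)$, and $x^2\le C\sqrt mH(x)$ in that range. Hence
$$\mathcal E\le Ck+C\sqrt m\sum_g\{H(\theta_g)+H(w_g)\}.$$
The second condition in (1) and the Cauchy–Schwarz inequality give $\sum_gH(w_g)\le G\,H\{\sqrt m\,\mathrm{CE}(\delta)\}$. By Jensen's inequality and $\sum_gs_g|\theta_g|\ge n\,\mathrm{CE}(\delta)/2$, this is at most $C\sum_gH(\theta_g)$.

By (6), $\sqrt m\sum_gH(\theta_g)\le CJ$, so $\mathcal E=O(J)$. Now (20) and (21) give $S/J\to1$ in probability, and the test rejects with probability tending to one. ∎

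### A.5 Proof of Theorem 1(b)

We construct two priors that lie in the two hypotheses with probability tending to one, and whose data distributions are at total variation distance $o(1)$. This implies $\mathcal R_n(k)\to1$.

**Step 1: tilted groups.** Fix a small $\varepsilon$. Call a group *active* if its mean prediction $\bar p_g$ lies in $[\varepsilon,1-\varepsilon]$ and its predictions have range at most $G^{-1/2}$. At most $\sqrt G$ groups fail the second requirement. Hence
$$A_\varepsilon:=\frac1{G\sqrt m}\sum_{g\text{ active}}\frac{\sqrt{V_g}}{\beta(\bar p_g)}\ge A-2\sqrt\varepsilon-o(1).$$
Inactive groups have $\mu_i=p_i$ under both priors, and active groups are treated independently.

In an active group put $r=(O_g-E_g)/\sqrt{V_g}$, and let $P_0$ be the law with $\mu_i=p_i$. The *tilt* $x$ adds $x/\sqrt{V_g}$ to the logit of every risk; call the new risks $p_i(x)$. Its likelihood ratio is $e^{xr-K(x)}$, where $K(x)=x^2/2+O(|x|^3/\sqrt m)$.

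Since $R=M^2\le\log^2m$, the error term is $o(1)$ for $|x|\le3R$. Chernoff's bound then gives
$$P_0(|r|>t)\le4e^{-t^2/2}\quad(0\le t\le3R),\qquad
\mathbb E_0\bigl[e^{xr-x^2/2};\,|r|>2R\bigr]\le4e^{-R^2/2}\quad(|x|\le R).\tag{22}$$

**Step 2: the priors.** Put
$$\theta=\theta_g=\frac{(1+3\varepsilon)\rho\sqrt m}{A_\varepsilon\,\beta(\bar p_g)} .$$
Then $\theta\Omega\to0$, $G\theta^2\asymp n\rho^2$ and $G\theta^4\asymp d^2$. Apply Proposition 3 on a fine finite grid of values of $p$. By continuity, this gives measures $\nu_0,\nu_1$ for every active group, with common $\kappa$ and $C$ and with
$$\int c_{\bar p_g}\,d\nu_0\le(1+2\varepsilon)\beta(\bar p_g)\,\Omega .$$

Let $\Pi_b$ have density $\theta^2/R^2$ on $[-3R,3R]$, and define
$$\Pi_0=\mathbf 1_0+(1-\varepsilon)\theta^2(\nu_0-|\nu_0|\mathbf 1_0)+\Pi_b,\qquad\Pi_1=\Pi_0+(1-\varepsilon)\theta^2\sigma .$$
For large $n$ both are non-negative, with mass $1+o(1)$. Put $\ell_j(r)=\int e^{xr-x^2/2}\,d\Pi_j(x)$.

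Then $\ell_j/\mathbb E_0\ell_j$ is exactly the likelihood ratio of a mixture of tilts. The mixing distribution is proportional to $e^{K(x)-x^2/2}\,d\Pi_j(x)$, and so equals $\{1+o(1)\}\Pi_j$ uniformly. Moreover
$$D:=\ell_1-\ell_0=(1-\varepsilon)\theta^2\,(\phi*\sigma)/\phi .$$

**Step 3: three ranges of the residual.** Let $I_1=\{r:L+r^2/4\le M\}$, let $I_2$ be the rest of $[-2R,2R]$, and let $I_3=\{|r|>2R\}$. We have $\ell_0\ge1/2$ everywhere. Because of $\Pi_b$, we also have $\ell_0\ge\theta^2R^{-2}e^{r^2/2}$ on $I_2$. From (10) and (22),
$$\mathbb E_0[D^2/\ell_0;I_1]\le C\theta^4d^{-2-2\kappa}=o(1/G),$$
$$\mathbb E_0[D^2/\ell_0;I_2]\le C\theta^2R^4e^{-2(1+\kappa)M}=o(\theta^2e^{-2M}),$$
$$\mathbb E_0[|D|;I_2]\le C\theta^2R^2e^{-(1+\kappa)M}=o(\theta^2e^{-M}).$$
On $I_3$ use the bound
$$|D|\le\theta^2\cosh r+\theta^2\int(1+e^{xr-x^2/2})\,d(\nu_0+\nu_1).$$
With (22) it gives $\mathbb E_0[|D|;I_3]\le C\theta^2\Omega^2e^{-R^2/2}=o(\theta^2e^{-2M})$.

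**Step 4: indistinguishability.** Note that $(\sqrt{\ell_1}-\sqrt{\ell_0})^2\le\min(D^2/\ell_0,|D|)$. There are two cases.

If $e^{2M}=n\rho^2$, then $\theta^2e^{-2M}\asymp1/G$. Step 3 gives $\mathbb E_0(\sqrt{\ell_1}-\sqrt{\ell_0})^2=o(1/G)$.

If $e^{2M}=m$, add $D_+$ to $\ell_0$ and $D_-$ to $\ell_1$ on $I_2\cup I_3$. The two functions now differ only on $I_1$, so the same bound holds. Each added component has mass $o(\theta^2/\sqrt m)$. It is realised by corrupting the whole group: draw a vector of zeros and ones from the normalised component, use it as the vector of true risks, and set $\delta=0$ in that group. The expected number of records corrupted in this way is $o(n\rho^2\sqrt m)=o(k^*)$.

In either case, normalising the two vectors $\sqrt{\ell_j}$ in $L^2(P_0)$ increases their distance by at most a constant factor. Squared Hellinger distances are subadditive over independent groups. The two data distributions are therefore at total variation distance $o(1)$.

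**Step 5: the null prior uses at most $k$ records.** Realise a tilt $x>0$ by corrupting each record independently with probability $\{p_i(x)-p_i\}/(1-p_i)$ and giving it true risk one. For $x<0$ use probability $\{p_i-p_i(x)\}/p_i$ and true risk zero. The outcomes then have exactly the tilted law, with $\delta=0$.

Given $x$, the expected number of corrupted records in the group is $\{1+o(1)\}\sqrt{V_g}\,c_{\bar p_g}(x)$. Since $\int c_{\bar p_g}\,d\Pi_b=O(\theta^2)=o(\theta^2\Omega)$, the expected total is at most
$$\{1+2\varepsilon+o(1)\}\,\Omega\sum_{g\text{ active}}\sqrt{V_g}\,\theta_g^2\,\beta(\bar p_g)
=\{1+2\varepsilon+o(1)\}(1+3\varepsilon)^2\frac{A}{A_\varepsilon}\,k^* .$$
For small $\varepsilon$ this is below $(1+\eta/2)k^*$. The variance of the total is $O(\sqrt mR\,k^*)$, which is $o(k^{*2})$ by (11). The records of Step 4 add $o_P(k^*)$. So at most $k$ records are corrupted, with probability tending to one.

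**Step 6: the other prior lies in the alternative.** Here the tilt is genuine misfit, $\delta_i=p_i(x)-p_i$, and only the records of Step 4 are corrupted.

An active group has $x=\pm\theta_g$ with probability at least $1-\varepsilon-o(1)$. In that event $|\sum_{i\in g}\delta_i|=\{1+o(1)\}\sqrt{V_g}\,\theta_g$. By the law of large numbers,
$$\mathrm{CE}(\delta)\ge\{(1-\varepsilon)(1+3\varepsilon)-o_P(1)\}\rho,$$
which exceeds $\rho$ with probability tending to one.

As a function of $p_i$, the misfit has Lipschitz constant $O(|x|/\sqrt m)$. Hence $\sum_{i\in g}(\delta_i-\bar\delta_g)^2\le Cx^2/G$ in an active group. The expected sum over the groups is $O(\rho^2m\,\Omega^2R^2)$. This is $o(n\rho^2)$, because $M\le\log G$ by (11). So both conditions in (1) hold with probability tending to one. ∎

### A.6 Proofs of Corollary 1 and Theorem 2

*Corollary 1.* If $\rho\ge n^{-1/4}$, then $d^2\ge m$. Eventually $n\rho^2=d^2/(\rho^2m)\ge d^2$ as well. So $M=\frac12\log m\le L$, and $\Omega=\gamma(1)\sqrt M=\sqrt{\log m}$. In case (b), $n\rho^2=d\sqrt G$ shows that $M/L\to\infty$. Hence $\Omega\sim\sqrt{8L/\pi}$. ∎

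*Theorem 2.* Let $L$ and $M$ be the two arguments of $\Omega$ in the statement, and put $d=e^L$. Then $L\to\infty$, eventually $M\ge L$, and $\Omega B_1/G\to0$. Also
$$B_0^*\asymp\sqrt G\,d\,\Omega=e^{2M}\Omega .$$

For the test, take $f$ from Proposition 2 with $\alpha=(1,1)$ and with $a$ chosen as in Section A.4. Put $S=\sum_gf(Y_g)$. Its mean is exactly $J=\sum_gF(v_g)$. By (8), each term has variance $o(d^2)$ if $|v_g|\le1$ and $o(e^{2M})$ otherwise. By (6), at most $CJ$ terms are of the second kind. Thus $\operatorname{Var}S=o(B_0^{*2}+B_0^*J)$.

Under the null, $J\le(1+\varepsilon)B_0$. Under the alternative, use the inequality of Step 4 of Section A.4 with $\lambda=2(1-\varepsilon)\beta_0\Omega_aB_1/G$. It gives $J\ge(1-\varepsilon)^2B_0^*$. For small $\varepsilon$, rejecting when $S>(1-\eta/2)B_0^*$ makes both errors vanish.

For the converse, take $\theta=(1+3\varepsilon)B_1/G$ and $\alpha=(1,1)$. Draw the $v_g$ independently from the normalised $\Pi_0$ or $\Pi_1$ of Section A.5. Now $K(x)=x^2/2$ exactly and $e^{2M}\asymp G\theta^2$. Step 3 and the first case of Step 4 of that section therefore give total variation distance $o(1)$.

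Under $\Pi_0$, the norm $\|v\|_1$ has mean at most $\{1+O(\varepsilon)\}B_0^*$ and variance $O(RB_0^*)=o(B_0^{*2})$. For small $\varepsilon$ it is thus at most $(1+\eta)B_0^*$ with probability tending to one. Under $\Pi_1$, a fraction at least $1-\varepsilon-o_P(1)$ of the coordinates equal $\pm\theta$. Hence $\|v\|_1\ge B_1$ with probability tending to one. ∎
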